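# Trained Ensembles Learn the Value Functions of Longer Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of value predictors that share a representation needs only one feature to solve its task. We ask what the remaining features learn. With frozen heads, they are known to align with eigenvectors of the transition operator. We prove that training the heads on a non-zero reward, however slowly, changes the answer. Under mild non-degeneracy conditions, and without reversibility or diagonalisability, the singular vectors of the representation follow the Arnoldi basis that the successor representation generates from the value function. At convergence, the features are described exactly by value functions at discount factors larger than the one used in training. For symmetric chains we identify the limit beyond the slow-head regime, where these discount factors can exceed one.

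## 1 Introduction

Ensemble value prediction is among the simplest auxiliary tasks in reinforcement learning: many linear heads share $K$ features, and all predict the same value function (Osband et al., 2016). Lyle et al. (2021) showed that even this task shapes the representation. With infinitely many frozen heads, temporal difference (TD) learning acts as a power method, and the features align with the leading eigenvectors of the transition operator. They call these *eigen-basis functions* (EBFs).

Frozen heads, however, generically cannot solve the task. If there are more heads than features and the reward is non-zero, the heads must move before they can all be correct. What does this movement leave in the representation? Is a slowly trained ensemble close to a frozen one? The fixed points of learning do not settle these questions, since every subspace containing the value function supports an exact solution.

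We find that the frozen-head limit is singular. As the heads drift towards agreement, the features chase a moving target, and bootstrapping turns their lag into predictions over longer horizons. With a small head learning rate $\beta$, learning takes time of order $1/\beta$. After a transient of order $\log(1/\beta)$, the representation follows a Krylov subspace that contains no eigenvector of the transition operator. We then compute its exact limit at fixed $\beta$. Table 1 summarises the results, and all proofs are in the appendices.

## 2 Background

### 2.1 Value functions and Krylov subspaces

Fix a policy in a Markov decision process with $n$ states. Let $P$ be its transition matrix, $R\in\mathbb R^n$ its expected reward, and $\gamma\in(0,1)$ the discount factor. Write

$$L=I-\gamma P,\qquad \Psi=L^{-1},\qquad V=\Psi R,\qquad V_\eta=(I-\eta P)^{-1}R .$$

Thus $\Psi$ is the successor representation and $V$ is the value function. We call $V_\eta$ the value function at discount factor $\eta$ whenever the inverse exists, even if $\eta>1$.

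Angle brackets denote column span. The Grassmann distance $d$ between subspaces of equal dimension is the Euclidean norm of their vector of principal angles. We will use the Krylov subspaces

$$\mathcal K_j=\langle \Psi R,\Psi^2R,\dots,\Psi^jR\rangle .$$

Each generator is the value function obtained by treating the previous one as a reward.

**Assumption 2.1.** The number $q=V^\top R$ is positive, and $R,PR,\dots,P^KR$ are linearly independent.

Positivity holds on every chain when $R$ is non-negative and non-zero, because $\Psi\ge I$ entrywise. It holds for every $R\neq0$ when $P$ is doubly stochastic, because then $q=V^\top LV\ge(1-\gamma)\|V\|^2$.

### 2.2 Ensemble value prediction

Let $\Phi\in\mathbb R^{n\times K}$ be the representation, and let the columns of $W\in\mathbb R^{K\times M}$ be the heads, with $M>K\ge2$. With the feature learning rate normalised to one, the ensemble dynamics of Lyle et al. (2021) are

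$$\dot\Phi=\Delta W^\top,\qquad \dot W=\beta\,\Phi^\top\Delta,\qquad \Delta=R\mathbf 1^\top-L\Phi W, \tag{1}$$

where $\mathbf 1\in\mathbb R^M$ is the all-ones vector. Their theorems take $\beta=0$. We take $\beta>0$.

A vector $a$ is *cyclic* for a symmetric $K\times K$ matrix $C$ if $a,Ca,\dots,C^{K-1}a$ are independent. Equivalently, $C$ has simple eigenvalues and no eigenvector orthogonal to $a$.

**Definition 2.2.** The initial heads $W_0$ are *non-degenerate* if $[W_0^\top,\mathbf 1]$ has rank $K+1$ and $W_0\mathbf 1$ is cyclic for $W_0W_0^\top$.

These conditions exclude an algebraic set, and they hold for $W_0=[\mathrm{diag}(1,\dots,K),0]$. Gaussian heads therefore satisfy them almost surely.

## 3 Slow-head dynamics

### 3.1 Warm-up: Features lag behind their target

While $W$ has full row rank, define

$$C=WW^\top,\qquad a=C^{-1}W\mathbf 1,\qquad Y=\Phi-Va^\top,\qquad \delta=\|\mathbf 1-W^\top a\|^2 .$$

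If the heads were frozen, $\Phi$ would converge to $Va^\top$, leaving a total squared prediction error of $\delta\|V\|^2$. So $Y$ is the lag of the features, and $\delta$ measures the error that only the heads can remove.

**Lemma 3.1.** Along (1), the matrix $D=C-\beta\Phi^\top\Phi$ is constant, $a^\top Ca+\delta=M$, and

$$\dot\Phi=-LYC,\qquad \dot a=\beta\big(\delta\,C^{-1}\Phi^\top R+Y^\top L^\top\Phi a\big),\qquad \dot\delta=-2\beta\delta\,R^\top\Phi a . \tag{2}$$

The lag can be expanded in derivatives of the moving target.

**Lemma 3.2.** Let $b_0=a$, $b_{j+1}=-C^{-1}\dot b_j$, and $Y_j=\Phi-\sum_{i<j}\Psi^{i+1}R\,b_i^\top$. Then

$$\dot Y_j=-LY_{j+1}C=-LY_jC+\Psi^jR\,b_j^\top C . \tag{3}$$

Since $a$ moves at speed $O(\beta)$, one expects $b_j$ to have order $\beta^j$. The main work is to prove this uniformly in time, and to show that $b_0,\dots,b_{K-1}$ point in independent directions.

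### 3.2 The representation during learning

Let $\sigma_j(\Phi)$ be the $j$th largest singular value of $\Phi$, and let $\mathcal U_j(\Phi)$ be the span of its first $j$ left singular vectors.

**Theorem 3.3.** Let Assumption 2.1 hold, let $\Phi_0$ be arbitrary, and let $W_0$ be non-degenerate. There is a finite set $Z\subset[0,\infty)$ with the following property. For each $\varepsilon>0$ there are $\beta_0,T>0$ such that, uniformly over $0<\beta<\beta_0$ and all $t\ge T\log(1/\beta)$ with $\mathrm{dist}(\beta t,Z)\ge\varepsilon$,

$$d\big(\mathcal U_j(\Phi_t),\mathcal K_j\big)=O(\beta)\qquad(1\le j\le K),$$

$$\sigma_1(\Phi_t)=\Theta(1),\qquad \sigma_j(\Phi_t)=\Theta(\beta^{j-1}\delta_t)\qquad(2\le j\le K).$$

Moreover, $\delta_0e^{-O(\beta t)}\le\delta_t=O(e^{-\omega\beta t})$ for a constant $\omega>0$, and the prediction of every head converges to $V$.

The implicit constants may depend on the environment, the initialisation and $\varepsilon$. The set $Z$ consists of the rescaled times at which the leading coefficients of the expansion become dependent.

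> **Key insight.** With slowly trained heads, TD learning carries out Arnoldi's method on the successor representation. Up to signs and an error $O(\beta)$, the left singular vectors of $\Phi_t$ are the Gram–Schmidt orthonormalisation of $V,\Psi V,\Psi^2V,\dots$, in that order.

The subspace $\mathcal K_K$ contains no EBF (Lemma A.1). Note also that multiplying $\Phi$ and $R$ by $\sqrt\beta$ turns (1) into the flow with equal learning rates. The theorem therefore also describes training at equal rates with small rewards and correspondingly small initial features.

## 4 Limiting representations

We now fix $\beta$ and let $t\to\infty$. In the settings below $\Phi_t$ converges to a rank-one matrix $\Phi_\infty=Va_\infty^\top$, while its span converges to a $K$-dimensional subspace.

Let $c_1\le\dots\le c_K$ be the eigenvalues of $C_\infty$, with orthonormal eigenvectors $z_k$. Put

$$\kappa=\beta\|a_\infty\|^2,\qquad \rho=2\kappa q .$$

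By (2), $\rho$ is the asymptotic decay rate of $\delta_t$. Given rates $r_k\in(0,c_k)$, which each theorem will specify, define

$$\gamma_k=\frac{\gamma\,c_k}{c_k-r_k},\qquad g_k=c_k-r_k+\kappa V^\top V_{\gamma_k}, \tag{4}$$

and, for $0\le m<K$,

$$\mathcal S_m=\Big\langle\, V,\quad V_{\gamma_k}\ \ (k\le m),\quad \frac{V_{\gamma_k}}{g_k}-\frac{V_{\gamma_K}}{g_K}\ \ (m<k<K)\Big\rangle . \tag{5}$$

| Heads | Subspace | Description |
|---|---|---|
| Frozen, $M\to\infty$ (Lyle et al., 2021) | limit of $\langle\Phi_t-\Phi_\infty\rangle$ | leading EBFs |
| Slow (Theorem 3.3) | $\langle\Phi_t\rangle$ during learning | $\mathcal K_K$, up to $O(\beta)$ |
| Slow (Theorem 4.1) | limit of $\langle\Phi_t-\Phi_\infty\rangle$ | $\langle V_{\gamma_1},\dots,V_{\gamma_K}\rangle$, $\gamma<\gamma_k<1$ |
| Fixed $\beta$, large $M$, symmetric $P$ (Corollary 4.4) | limit of $\langle\Phi_t\rangle$ | $\langle V,V_{\gamma_1},\dots,V_{\gamma_{K-1}}\rangle$, $\gamma_k>1$ |

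*Table 1: Representations learnt by ensemble value prediction.*

### 4.1 Longer horizons

**Theorem 4.1.** Under the hypotheses of Theorem 3.3, the following holds for all sufficiently small $\beta>0$. The limits $a_\infty$ and $C_\infty$ exist, and with $r_k=\rho$ in (4),

$$1>\gamma_1>\dots>\gamma_K>\gamma .$$

For each $k$, the vector $e^{\rho t}(\Phi_t-\Phi_\infty)z_k$ converges to a non-zero multiple of $V_{\gamma_k}$. Furthermore,

$$d\big(\langle\Phi_t-\Phi_\infty\rangle,\langle V_{\gamma_1},\dots,V_{\gamma_K}\rangle\big)\to0,\qquad d\big(\langle\Phi_t\rangle,\mathcal S_0\big)\to0 .$$

The $k$th feature relaxes under $c_kL$ while being driven by a multiple of $e^{-\rho t}R$. Its response is $(c_kL-\rho I)^{-1}R$, and shifting $L$ by a multiple of the identity changes the discount factor.

> **Key insight.** Although every head uses the same discount factor, the ensemble computes value functions at $K$ distinct longer horizons. Their spacing comes from the spectrum of $WW^\top$.

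### 4.2 Beyond slow heads

When the heads reach agreement quickly, other modes can outlast $\delta_t$. For symmetric chains, such as gridworld random walks that stay in place at walls, we can determine their effect.

**Assumption 4.2.** $P$ is symmetric and irreducible, and its second largest eigenvalue $\lambda_2$ is positive. The reward has a non-zero component in each of the eigenspaces of $1$ and $\lambda_2$.

If $(\lambda_i,U_i)$ are orthonormal eigenpairs of $P$, the function

$$F(\eta)=\eta\,V^\top V_\eta=\sum_i\frac{(U_i^\top R)^2}{1-\gamma\lambda_i}\cdot\frac{\eta}{1-\eta\lambda_i}$$

increases strictly from $-\infty$ to $\infty$ on $(1,1/\lambda_2)$. Define $\eta_k$ in this interval, and the rate $\theta_k$, by

$$F(\eta_k)=-\gamma c_k/\kappa,\qquad \theta_k=c_k(1-\gamma/\eta_k). \tag{6}$$

**Theorem 4.3.** Let Assumptions 2.1 and 4.2 hold, and let $\beta>0$ be arbitrary. For almost every $(\Phi_0,W_0)$ with $D\succ0$, the flow converges and every head's prediction tends to $V$. Set

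$$r_k=\min(\theta_k,\rho),\qquad m=\#\{k<K:\theta_k<\rho\}.$$

For almost every such initialisation, if $r_{K-1}<2r_1$ then $d(\langle\Phi_t\rangle,\mathcal S_m)\to0$.

The inequality $r_{K-1}<2r_1$ holds in each of the following cases:

1. $K=2$;
2. $\lambda_{\max}(D)<2\lambda_{\min}(D)$;
3. $\beta Mq<(1-\gamma)\lambda_{\min}(D)^2$.

For $k\le m$ we have $\gamma_k=\eta_k>1$. The discounted return diverges at such a discount factor, but the Bellman equation still has a unique solution, and the limiting subspace contains it.

The inequality $r_{K-1}<2r_1$ ensures that quadratic terms decay faster than the relevant linear modes. We do not determine the limit when it fails. It holds in the many-head scaling of Lyle et al. (2021), where the limit becomes deterministic.

**Corollary 4.4.** Let Assumptions 2.1 and 4.2 hold, and fix $\beta>0$. Let $W_0$ have independent $N(0,1/M)$ entries. For almost every $\Phi_0$ with $\beta\,\sigma_1(\Phi_0)^2<1/2$, the limit of $\langle\Phi_t\rangle$ is $\langle V,V_{\eta_1},\dots,V_{\eta_{K-1}}\rangle$ with probability tending to one as $M\to\infty$. This subspace converges in probability to

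$$\big\langle V,\ (I-\gamma_*P)^{-1}R,\ \dots,\ (I-\gamma_*P)^{-(K-1)}R\big\rangle,$$

where $\gamma_*$ is the unique number in $(1,1/\lambda_2)$ with $V^\top V_{\gamma_*}=0$.

### 4.3 Other cumulants and learning rules

The same mechanism operates when the heads predict several cumulants. Write a cumulant matrix of rank $h$ as $RO^\top$, where now $R\in\mathbb R^{n\times h}$ and $O\in\mathbb R^{M\times h}$ has orthonormal columns. Replace $R\mathbf 1^\top$ by $RO^\top$ in (1).

**Proposition 4.5.** Let $K=hJ$ and $M\ge K+h$. Suppose that $q=(\Psi R)^\top R$ is invertible and that $[R,PR,\dots,P^{J-1}R]$ has rank $K$. For every $\Phi_0$, almost every $W_0$, and all $\tau>0$ outside a discrete set,

$$d\big(\mathcal U_{jh}(\Phi_{\tau/\beta}),\langle\Psi R,\dots,\Psi^jR\rangle\big)=O(\beta)\qquad(1\le j\le J)$$

as $\beta\to0$.

The proof of Theorem 3.3 uses only three properties of $L$: its eigenvalues have positive real part, $V^\top LV>0$, and $V,\dots,L^{-(K-1)}V$ are independent. TD($\lambda$) replaces $L$ by $L_\lambda=(I-\lambda\gamma P)^{-1}L$ and leaves $V$ unchanged. Since $L_\lambda^{-1}=\lambda I+(1-\lambda)\Psi$, the theorem holds with the same subspaces $\mathcal K_j$ for every $\lambda\in[0,1)$ with $V^\top L_\lambda V>0$. For Monte Carlo learning, $L_1=I$ and every term of the expansion is parallel to $V$. The additional features are therefore due to bootstrapping.

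## 5 Generalisation across discount factors

Up to scalars, the derivatives of $\eta\mapsto V_\eta$ at $\gamma$ are $(\Psi P)^jV$ (Tang et al., 2021). Since $\gamma\Psi P=\Psi-I$, the subspace $\mathcal K_K$ is spanned by $V$ and its first $K-1$ derivatives in the discount factor. The classical Chebyshev argument for Krylov methods (Saad, 2003) then gives a transfer guarantee that does not depend on the number of states.

**Proposition 5.1.** Let $P$ be symmetric, let $\eta\in[\gamma,1)$, and put $\chi=\frac{(1+\eta)(1-\gamma)}{(1-\eta)(1+\gamma)}$. Then

$$\mathrm{dist}(V_\eta,\mathcal K_K)\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^K\|V_\eta\| .$$

At the times covered by Theorem 3.3, the learnt span satisfies this bound up to an additional $O(\beta)\|V_\eta\|$. The later features have small singular values, so they would need to be whitened before use.

## 6 Related work

The model, and the use of Grassmann limits to describe a collapsing representation, are due to Lyle et al. (2021). They also observed numerically that trained and frozen heads behave differently. That experiment has zero reward, a case our results do not address.

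The closest later analyses allow the heads to change. Le Lan et al. (2023) keep them at their TD fixed point and show that full-rank critical representations are invariant under $\Psi GG^\top\Xi$, for cumulants $G$ and state weights $\Xi$. For an ensemble, every subspace containing $V$ has this property. Tang and Munos (2023) show that the joint dynamics are a gradient flow on reversible chains, a fact we use in Theorem 4.3. Their spectral result assumes $GG^\top=I$, and they note that it need not hold for general rewards. Li et al. (2026) study feature acquisition by ReLU critics on a constructed family of environments. To our knowledge, no earlier result identifies the features that trained heads learn beyond the rank of their cumulants.

Krylov and power-series bases have been proposed as designed features (Petrik, 2007; Parr et al., 2008; Mahadevan and Liu, 2010; Ghosh and Bellemare, 2020). Prediction at several discount factors has been proposed as an explicit auxiliary task (Fedus et al., 2019). Here both structures arise from a loss that mentions neither.

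The conservation of $D$ is the balancedness law for linear networks (Arora et al., 2018; Du et al., 2018), which Min et al. (2021) use to obtain convergence rates. Lemma 3.2 is a slow-manifold expansion in the spirit of Fenichel (1979). The connection between forced linear systems and rational Krylov subspaces is familiar from model reduction (Gallivan et al., 2004; Astolfi, 2010).

## 7 Conclusion

Training the heads of a rewarded ensemble replaces the eigenvectors learnt under frozen heads with value functions of the same reward over longer horizons. We have shown this throughout learning for slow heads on general chains, and at convergence for a wider range of learning rates on symmetric chains.

The results concern expected updates and tabular features, and the constants in Theorem 3.3 are not explicit. It remains open how many of these features survive sampling noise or a neural parametrisation, and what the limit in Theorem 4.3 is when $r_{K-1}\ge2r_1$ or $D$ is indefinite.

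## References

- S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.
- A. Astolfi. Model reduction by moment matching for linear and nonlinear systems. *IEEE Transactions on Automatic Control*, 2010.
- S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- W. Fedus, C. Gelada, Y. Bengio, M. G. Bellemare, and H. Larochelle. Hyperbolic discounting and learning over multiple horizons. *RLDM*, 2019.
- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 1979.
- K. Gallivan, A. Vandendorpe, and P. Van Dooren. Sylvester equations and projection-based model reduction. *Journal of Computational and Applied Mathematics*, 2004.
- D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. *ICML*, 2020.
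- C. Le Lan, S. Tu, M. Rowland, A. Harutyunyan, R. Agarwal, M. G. Bellemare, and W. Dabney. Bootstrapped representations in reinforcement learning. *ICML*, 2023.
- S. Li, D. Zhang, D. Zou, and W. Zhang. On the feature evolution of temporal difference learning. arXiv:2611.04158, 2026.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- C. Lyle, M. Rowland, G. Ostrovski, and W. Dabney. On the effect of auxiliary tasks on representation dynamics. *AISTATS*, 2021.
- S. Mahadevan and B. Liu. Basis construction from power series expansions of value functions. *NIPS*, 2010.
- H. Min, S. Tarmoun, R. Vidal, and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
- I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. *NIPS*, 2016.
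- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, and M. L. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*, 2008.
- M. Petrik. An analysis of Laplacian methods for value function approximation in MDPs. *IJCAI*, 2007.
- Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2nd edition, 2003.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- Y. Tang and R. Munos. Towards a better understanding of representation dynamics under TD-learning. *ICML*, 2023.
- Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansions of discount factors. *ICML*, 2021.

# Appendices

## A Additional results

**Lemma A.1.** Let Assumption 2.1 hold and let $j\le K+1$. For distinct non-zero $\eta_1,\dots,\eta_j$ at which the value function is defined,

$$\langle V_{\eta_1},\dots,V_{\eta_j}\rangle=\prod_{i=1}^j(I-\eta_iP)^{-1}\langle R,\dots,P^{j-1}R\rangle,\qquad \mathcal K_j=\Psi^j\langle R,\dots,P^{j-1}R\rangle .$$

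These subspaces have dimension $j$. For $j\le K$, they contain no eigenvector of $P$.

*Proof.* The identities are partial fraction decompositions, and they give the dimensions. An eigenvector with eigenvalue $\lambda$ in either subspace would give $(P-\lambda I)p(P)R=0$ for a non-zero polynomial $p$ of degree less than $j$. For $j\le K$, this contradicts Assumption 2.1. ∎

**Lemma A.2.** There are $\mu>0$ and a norm $\|\cdot\|_Q$, depending only on $L$, such that the following holds. If $\dot X=-LXC_t+E_t$ with $C_t\succeq cI$ symmetric and $c>0$, then the upper right derivative of $\|X\|_Q$ is at most $-\mu c\|X\|_Q+\|E_t\|_Q$.

*Proof.* The eigenvalues of $L$ have positive real part. Lyapunov's theorem therefore gives $Q\succ0$ and $\mu>0$ with $QL+L^\top Q\succeq2\mu Q$. Put $\|X\|_Q^2=\mathrm{tr}(X^\top QX)$. Its derivative is

$$-\mathrm{tr}\big(X^\top(QL+L^\top Q)XC_t\big)+2\,\mathrm{tr}(X^\top QE_t)\le-2\mu c\|X\|_Q^2+2\|X\|_Q\|E_t\|_Q .\qquad∎$$

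In the next two lemmas, $(a_\infty,C_\infty)$ describes a stationary point with $Y=0$, $\delta=0$ and $C_\infty\succ0$. We use the notation of Section 4, together with

$$v=(Y,\delta),\qquad y_k=Yz_k,\qquad \alpha_k=z_k^\top a_\infty,\qquad N_k=(c_kI+\kappa VV^\top)L .$$

**Lemma A.3.** Near the stationary point,

$$\dot y_k=-N_ky_k-\frac{\beta q\alpha_k}{c_k}\,\delta V,\qquad \dot\delta=-\rho\delta, \tag{7}$$

up to errors $O\big(\|v\|(\|v\|+\|a-a_\infty\|+\|C-C_\infty\|)\big)$. If $r_k\in(0,c_k)$ and $V_{\gamma_k}$ is defined, then

$$(N_k-r_kI)\Psi V_{\gamma_k}=g_kV,\qquad r_k\Psi V_{\gamma_k}=c_kV_{\gamma_k}-(c_k-r_k)V . \tag{8}$$

*Proof.* Substitute $\Phi=Va^\top+Y$ in (2). Up to the stated errors, $\dot\delta=-\rho\delta$ and

$$\dot a^\top=\beta q\delta\,a_\infty^\top C_\infty^{-1}+\kappa V^\top LY .$$

Multiplying $\dot Y=-LYC-V\dot a^\top$ by $z_k$ gives (7).

By (4), $c_kL-r_kI=(c_k-r_k)(I-\gamma_kP)$. Hence $(c_kL-r_kI)\Psi V_{\gamma_k}=(c_k-r_k)V$, which is the second identity in (8). Adding $\kappa VV^\top V_{\gamma_k}$ gives the first. ∎

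**Lemma A.4.** Let Assumption 2.1 hold. Suppose that $(Y,\delta,a,C)$ converges to such a stationary point, with all $\alpha_k\ne0$. Suppose also that the $\gamma_k$ are distinct, the $V_{\gamma_k}$ are defined, and the following hold.

1. For $k\le m$, the vector $e^{r_kt}y_k$ tends to a non-zero multiple of $\Psi V_{\gamma_k}$, and $e^{r_kt}y_K\to0$.
2. If $m<K-1$, there is $\xi\ne0$ such that for every $k>m$ we have $r_k=\rho$, $g_k\neq0$, and
$$e^{\rho t}y_k\to-\xi\,\frac{\beta q\alpha_k}{c_kg_k}\,\Psi V_{\gamma_k}. \tag{9}$$

Then $d(\langle\Phi_t\rangle,\mathcal S_m)\to0$.

*Proof.* Write $\alpha_k(t)=z_k^\top a_t$, so that $\Phi_tz_k=\alpha_k(t)V+y_k$. For large $t$, the span of $\Phi_t$ is generated by

$$V+\frac{y_K}{\alpha_K(t)}\qquad\text{and}\qquad e^{r_kt}\Big(\frac{y_k}{\alpha_k(t)}-\frac{y_K}{\alpha_K(t)}\Big),\quad k<K .$$

The first vector tends to $V$, and the others also converge. By the second identity in (8), their limits modulo $V$ are non-zero multiples of the corresponding generators in (5). These $K$ limits are independent by Lemma A.1, so the spans converge. ∎

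## B Proofs

### B.1 Proofs of Lemmas 3.1 and 3.2

Let $e=\mathbf 1-W^\top a$. Then $We=0$, which gives $a^\top Ca+\delta=M$. Also $\Delta=Re^\top-LYW$, so that

$$\Delta W^\top=-LYC,\qquad \Delta e=\delta R .$$

The first identity is the equation for $\Phi$. Since $\dot WW^\top=\beta\Phi^\top\dot\Phi$, the matrix $D$ is constant. Differentiating $Ca=W\mathbf 1$ gives

$$C\dot a=\dot We-W\dot W^\top a=\beta\delta\,\Phi^\top R+\beta CY^\top L^\top\Phi a .$$

Finally, $\dot\delta=2e^\top\dot e=-2a^\top\dot We=-2\beta\delta R^\top\Phi a$. This proves Lemma 3.1.

The two expressions in (3) agree by the definition of $Y_{j+1}$. Since $Y_0=\Phi$ and $Y_1=Y$, the case $j=0$ is contained in (2). If (3) holds for $j$, then

$$\dot Y_{j+1}=\dot Y_j-\Psi^{j+1}R\,\dot b_j^\top=-LY_{j+1}C+\Psi^{j+1}R\,b_{j+1}^\top C .\qquad∎$$

### B.2 Proof of Theorem 3.3

All implicit constants are independent of $t$ and of sufficiently small $\beta$. An estimate holds *after the transient* if it holds for all $t\ge T\log(1/\beta)$, for some constant $T$. Only finitely many such estimates are needed. By non-degeneracy, $0<\delta_0<M$ and $a_0$ is cyclic for $C_0$.

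**Step 1: Uniform bounds.** Let $c_*=\lambda_{\min}(C_0)/2$, and consider the maximal interval on which $\|C-C_0\|\le c_*$ in operator norm. On this interval $W$ is bounded and $\|a\|^2\le M/c_*$. Lemma A.2, applied to $\dot\Phi=-L\Phi C+Ra^\top C$, gives $\Phi=O(1)$. Conservation of $D$ then gives $C=C_0+O(\beta)$. For small $\beta$, the interval is therefore $[0,\infty)$.

By (2), $\delta$ stays positive and $\dot\delta/\delta=O(\beta)$. This gives the lower bound on $\delta_t$.

Put $\nu=\mu c_*/2$. If $\dot X=-LXC+E$, then Lemma A.2 shows that $x=\|X\|_Q/\delta$ satisfies

$$\dot x\le-(2\nu-O(\beta))\,x+\|E\|_Q/\delta . \tag{10}$$

For $X=Y$ we have $E=-V\dot a^\top=O(\beta\delta+\beta\|Y\|)$, so $\dot x\le-\nu x+O(\beta)$. Thus, for all $t\ge0$,

$$Y=O\big((\beta+e^{-\nu t})\delta\big),\qquad \dot a=O(\beta\delta),\qquad \dot\delta=O(\beta\delta). \tag{11}$$

**Step 2: Higher derivatives.** We claim that for each $j\ge1$, after the transient,

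$$\partial_t^ja,\quad \partial_t^j\delta,\quad b_j,\quad Y_j,\quad \partial_t^j\Phi\quad\text{are all }O(\beta^j\delta), \tag{12}$$

$$b_j=(-C_0^{-1})^j\partial_t^ja+O(\beta^{j+1}\delta). \tag{13}$$

The case $j=1$ follows from (2) and (11). Suppose the claim holds up to $j$. Since $C=D+\beta\Phi^\top\Phi$, the $i$th derivatives of $C$ and $C^{-1}$ are $O(\beta^{i+1}\delta)$ for $1\le i\le j$.

The expressions for $\dot a$ and $\dot\delta$ are $\beta$ times polynomials in $(\Phi,a,\delta,C^{-1})$. After $j$ differentiations, each term has total derivative order $j$ and at least one differentiated factor. Hence $\partial_t^{j+1}a$ and $\partial_t^{j+1}\delta$ are $O(\beta^{j+1}\delta)$.

Next, expand $b_{j+1}=(-C^{-1}\partial_t)^{j+1}a$. Every term in which $C^{-1}$ is differentiated gains an extra factor $\beta$, and $C^{-1}=C_0^{-1}+O(\beta)$. This proves (13) and the bound on $b_{j+1}$.

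At the end of the previous transient, $Y_{j+1}=Y_j-\Psi^{j+1}Rb_j^\top$ is $O(\delta)$. By (3), it satisfies (10) with $E=O(\beta^{j+1}\delta)$. After a further time $(j+1)\nu^{-1}\log(1/\beta)$, it is therefore $O(\beta^{j+1}\delta)$.

Finally, differentiate $\dot\Phi=-LY_1C$ a further $j$ times, using $\dot Y_i=-LY_{i+1}C$. Each resulting term is $\pm L^iY_i$, with $1\le i\le j+1$, times a product of derivatives of $C$ of total order $j+1-i$. Each is $O(\beta^{j+1}\delta)$, which completes the induction.

**Step 3: Leading coefficients.** Substituting $\Phi=Va^\top+Y$ in (2) gives

$$\partial_t(a,\delta)=\beta\big(f(a,\delta)+\zeta\big),\qquad f(a,\delta)=\big(q\delta\,C_0^{-1}a,\ -2q\delta\|a\|^2\big), \tag{14}$$

where each term of $\zeta$ contains a factor $Y$ or $\delta(C^{-1}-C_0^{-1})$. Since $Y=-\Psi\dot\Phi C^{-1}$, Step 2 gives $\partial_t^i\zeta=O(\beta^{i+1}\delta)$ after the transient, for each $i\ge0$.

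Let $\partial_f$ denote differentiation along the vector field $f$. For any polynomial $p(a,\delta)$ we have $\partial_tp=\beta(\partial_fp+\nabla p\cdot\zeta)$. Iterating this identity gives

$$\partial_t^ja=\beta^j\partial_f^ja+O(\beta^{j+1}\delta).$$

As $f$ is divisible by $\delta$, we can write $\partial_f^ja=\delta A_j(a,\delta)$ with $A_j$ polynomial. Then (13) becomes

$$b_j=(-\beta)^j\delta\,\big(C_0^{-j}A_j(a,\delta)+O(\beta)\big),\qquad j\ge1 . \tag{15}$$

We have $A_1=qC_0^{-1}a$ and $A_{j+1}=-2q\|a\|^2A_j+\partial_fA_j$. The last term vanishes at $\delta=0$, so

$$A_j(a,0)=q\,(-2q\|a\|^2)^{j-1}C_0^{-1}a . \tag{16}$$

**Step 4: The reduced flow.** Let $(\bar a,\bar\delta)(\tau)$ be the trajectory of $f$ from $(a_0,\delta_0)$. It preserves $\bar a^\top C_0\bar a+\bar\delta=M$, and $\bar\delta$ is positive and decreasing. Thus $\|\bar a\|^2\ge(M-\delta_0)/\|C_0\|$, and $\bar\delta\to0$ exponentially. Moreover,

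$$\bar a(\tau)=\exp\Big(q\int_0^\tau\bar\delta(s)\,ds\ C_0^{-1}\Big)a_0 ,$$

so $\bar a$ has a limit $\bar a_\infty$ that is cyclic for $C_0$. Define

$$H(a,\delta)=\det\big[a,\ C_0^{-1}A_1,\ \dots,\ C_0^{-(K-1)}A_{K-1}\big].$$

By (16), $H(\bar a_\infty,0)$ is a non-zero multiple of

$$\det\big[\bar a_\infty,\ C_0^{-2}\bar a_\infty,\ C_0^{-3}\bar a_\infty,\ \dots,\ C_0^{-K}\bar a_\infty\big].$$

If this determinant vanished, a non-zero polynomial with at most $K$ monomials would vanish at the $K$ distinct positive eigenvalues of $C_0^{-1}$. Descartes' rule of signs excludes this. The function $\tau\mapsto H(\bar a(\tau),\bar\delta(\tau))$ is thus analytic on $[0,\infty)$ with a non-zero limit. Its zero set $Z$ is therefore finite.

We now show that

$$\sup_{t\ge0}\big\|(a_t,\delta_t)-(\bar a,\bar\delta)(\beta t)\big\|\to0\qquad\text{as }\beta\to0 . \tag{17}$$

By (11), $(a,\delta)$ moves by $O(\beta\log(1/\beta))$ during the transient. Afterwards $\zeta=O(\beta)$, so Grönwall's inequality gives convergence on bounded intervals of $\beta t$.

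For the tail, note that after the transient

$$\dot\delta=-2\beta\delta\big(q\|a\|^2+O(\beta)\big),\qquad \|a\|^2\ge(M-\delta)/\|C\| .$$

At the end of the transient $\delta\le(M+\delta_0)/2$. This bound therefore persists, and $\dot\delta\le-\omega\beta\delta$ for a constant $\omega>0$. By (11), the total variation of $(a,\delta)$ after time $\tau/\beta$ is $O(e^{-\omega\tau})$. This proves (17) and the upper bound on $\delta_t$. It also shows that $a_t$ converges, and that $\Phi W-V\mathbf 1^\top=YW-Ve^\top\to0$.

**Step 5: Singular values and vectors.** Put $s_1=1$, $s_j=\beta^{j-1}\delta_t$ for $j\ge2$, and $S=\mathrm{diag}(s_1,\dots,s_K)$. Suppose $\mathrm{dist}(\beta t,Z)\ge\varepsilon$. By (17), $|H(a_t,\delta_t)|$ is bounded below for small $\beta$. By (15), the matrix $B=[b_0/s_1,\dots,b_{K-1}/s_K]$ and its inverse are then bounded after the transient. Since $Y_K=O(\beta s_K)$,

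$$\Phi_t=[\Psi R,\dots,\Psi^KR]\,SB^\top+Y_K=\big([\Psi R,\dots,\Psi^KR]+O(\beta)\big)SB^\top .$$

The Krylov matrix has full column rank, so $\sigma_j(\Phi_t)=\Theta(s_j)$.

Any unit vector in $\mathcal U_j(\Phi_t)$ equals $\Phi_tz$ for some $z$ with $\|z\|\le1/\sigma_j(\Phi_t)$. The columns of $\Phi_t-Y_j$ lie in $\mathcal K_j$. The vector is therefore within $\|Y_j\|/\sigma_j(\Phi_t)=O(\beta)$ of $\mathcal K_j$, and all principal angles are $O(\beta)$. ∎

### B.3 Proof of Theorem 4.1

By Section B.2, $a_t$ converges and $Y\to0$, so $\Phi_t$ and $C_t$ converge. By (17), $(a_\infty,C_\infty)\to(\bar a_\infty,C_0)$ as $\beta\to0$. For small $\beta$, the vector $a_\infty$ is therefore cyclic for $C_\infty$. Thus the $c_k$ are distinct and every $\alpha_k$ is non-zero.

Since $0<\rho=O(\beta)$, the stated ordering of the $\gamma_k$ holds. The eigenvalues of $N_k-\rho I=c_kL+O(\beta)$ have positive real part. In particular, $g_k\neq0$ by (8).

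Now fix $\beta$. The bounds (11) and $\dot\delta\le-\omega\beta\delta$ show that $Y$, $a-a_\infty$ and $C-C_\infty$ are $O(\delta)$ as $t\to\infty$. The errors in (7) are consequently $O(\delta^2)$. As $\delta$ is integrable, $e^{\rho t}\delta_t$ converges to some $\xi>0$. Hence

$$\partial_t(e^{\rho t}y_k)=-(N_k-\rho I)\,e^{\rho t}y_k-\xi\frac{\beta q\alpha_k}{c_k}V+o(1).$$

This is a stable linear equation with convergent forcing, and (8) identifies its limit as (9). Lemma A.4 with $m=0$ gives the limit of $\langle\Phi_t\rangle$.

Finally, (2) and (9) give

$$e^{\rho t}(\Phi_t-\Phi_\infty)z_k=e^{\rho t}\int_t^\infty\big(c_kLy_k+O(\delta^2)\big)\,ds\ \to\ -\frac{\xi\beta q\alpha_k}{\rho g_k}\,V_{\gamma_k}.$$

These limits are independent by Lemma A.1, which proves the remaining claim. ∎

### B.4 Proof of Theorem 4.3

We use two classical results.

- A bounded trajectory of a real-analytic gradient flow converges to a stationary point (Łojasiewicz, 1984).
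- If the linearisation at an equilibrium has an eigenvalue with positive real part, then the solutions that stay near it lie in a $C^1$ submanifold of positive codimension (Shub, 1987, Theorem III.7, applied to the time-one map). The set of points converging to that equilibrium is consequently null.

**Step 1: The spectrum.** Consider any stationary point with $Y=0$, $\delta=0$ and $C_\infty\succ0$. The matrix $N_k$ is similar to the symmetric matrix

$$c_kL+\kappa L^{1/2}VV^\top L^{1/2}. \tag{18}$$

Taking $r_k=\theta_k$ in (4) gives $\gamma_k=\eta_k$ and $g_k=(\gamma c_k+\kappa F(\eta_k))/\eta_k=0$. By (8), $\theta_k$ is an eigenvalue of $N_k$ with eigenvector $\Psi V_{\eta_k}$. By (6),

$$(1-\gamma)c_k<\theta_k<(1-\gamma\lambda_2)c_k .$$

The second smallest eigenvalue of (18) is at least $(1-\gamma\lambda_2)c_k$. So $\theta_k$ is simple, and it is the smallest eigenvalue.

It follows that $\theta_k$ increases strictly with $c_k$. By (6), $\theta_k/c_k$ decreases strictly with $c_k$. Now let $r_k=\min(\theta_k,\rho)$. When the $c_k$ are distinct, $r_k$ is non-decreasing in $k$, while $r_k/c_k$ and $\gamma_k$ are strictly decreasing.

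Since $C_\infty=D+\beta\|V\|^2a_\infty a_\infty^\top$, eigenvalue interlacing gives, for $D\succ0$,

$$\frac{r_{K-1}}{r_1}\le\frac{c_{K-1}}{c_1}\le\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)} .$$

This proves $r_{K-1}<2r_1$ in case 2, and case 1 is immediate. In case 3, the identity $a_\infty^\top C_\infty a_\infty=M$ gives

$$\rho\le\frac{2\beta Mq}{\lambda_{\min}(D)}<2(1-\gamma)\lambda_{\min}(D)<2\theta_1 ,$$

so again $r_{K-1}\le\rho<2r_1$.

**Step 2: Convergence.** As observed by Tang and Munos (2023), for symmetric $P$ the dynamics are a gradient flow, after rescaling $W$. The objective is

$$\tfrac12\big\|L^{1/2}(\Phi W-V\mathbf 1^\top)\big\|_F^2 .$$

Thus $\Phi W$ is bounded. Since $WW^\top\succeq D\succ0$, so is $\Phi$. Conservation of $D$ then bounds $W$, and the flow converges. By (2), its limit has $Y=0$, and either $\delta=0$ or $a=0$.

Put $w=W\mathbf 1$. The variables $x=(\Phi,w,D)$ satisfy the closed system

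$$\dot\Phi=Rw^\top-L\Phi(D+\beta\Phi^\top\Phi),\qquad \dot w=\beta\Phi^\top(MR-L\Phi w),\qquad \dot D=0 . \tag{19}$$

The map $(\Phi,W)\mapsto x$ is a submersion wherever $[W^\top,\mathbf 1]$ has rank $K+1$, since $(dW)[W^\top,\mathbf 1]$ can then be any $K\times(K+1)$ matrix. Preimages of null sets are therefore null, and it suffices to exclude null sets of $x$ in the open region $D\succ0$.

The case $a=0$ means $(\Phi,w)\to(0,0)$. Fix $D$, and choose an eigenpair $Dz=uz$. The equation

$$s=\beta MR^\top(sI+uL)^{-1}R$$

has a root $s>0$. This root is an eigenvalue of the linearisation of (19) at the origin, with eigenvector $\big((sI+uL)^{-1}Rz^\top,z\big)$. For each $D$, the set converging to the origin is thus null, and Fubini's theorem lets us discard it.

**Step 3: Almost every limit is regular.** Near the remaining stationary points, use the analytic coordinates $v=(Y,\delta)$ and $p=(C,a/\|a\|)$, with a local chart on the sphere. Here $\delta=M-a^\top Ca$ may take either sign. The system has the form

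$$\dot p=O(\|v\|),\qquad \dot v=-\Lambda(p)v+O(\|v\|^2),$$

where $\Lambda(p)$ is given by (7). Its eigenvalues are $\rho$ and those of the $N_k$. They are real and at least $r_1(p)>0$.

Fix $p^*$ and $0<r<r_1(p^*)$, and extend the vector field holomorphically near $(p^*,0)$. Choose a Hermitian norm in which $\dot v=-\Lambda(p^*)v$ contracts at a rate greater than $r$. In a small complex neighbourhood, $v$ then contracts at rate $r$, and $p$ moves by a total of $O(\|v_0\|)$. Solutions starting in a smaller polydisc therefore remain in this neighbourhood for all $t\ge0$, and satisfy

$$\|v_t\|+\|p_t-p_\infty\|=O(\|v_0\|e^{-rt}) \tag{20}$$

uniformly. As a uniform limit of holomorphic maps, $p_\infty$ is holomorphic in the initial point. Since $p_\infty(p,0)=p$, it is a submersion near $(p^*,0)$.

Call $p$ *regular* if $a$ is cyclic for $C$ and $\rho\notin\{\theta_k,(1-\gamma)c_k\}$ for every $k$. At a regular point the $\gamma_k$ are distinct elements of $(\gamma,1/\lambda_2)\setminus\{1\}$, so each $V_{\gamma_k}$ is defined.

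Regular points form an open set, and we claim that its complement is null. Cyclicity fails only on a null set. Along a ray $s\mapsto(sC,a/\|a\|)$, the constraint $a^\top Ca=M$ makes $c_k/\kappa$ proportional to $s^2$. Both $c_k/\rho$ and, by (18), $\theta_k/\rho$ increase strictly with $c_k/\kappa$. Each excluded equality thus holds at most once on each ray, which proves the claim. Almost every real initial point near $(p^*,0)$ therefore has a regular limit.

**Step 4: The slowest modes are present.** Let $p^*$ be regular with $r_{K-1}<2r_1$, and choose $r$ in Step 3 so that $r_{K-1}(p^*)<2r$. By (20),

$$\dot v=-\Lambda(p_\infty)v+O(\|v_0\|^2e^{-2rt}). \tag{21}$$

By (7), the linear part acts on $(y_k,\delta)$ through the block

$$\Lambda_k=\begin{pmatrix}N_k&\beta q\alpha_kV/c_k\\0&\rho\end{pmatrix}.$$

At a regular point, $r_k$ is its smallest eigenvalue and is simple. By (8), an associated right eigenvector is

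$$u_k=(\Psi V_{\gamma_k},\,0)\quad\text{if }\theta_k<\rho,\qquad u_k=\Big(-\frac{\beta q\alpha_k}{c_kg_k}\Psi V_{\gamma_k},\,1\Big)\quad\text{if }\rho<\theta_k .$$

In the second case $g_k\ne0$, because $N_k-\rho I$ is invertible. Let $\ell_k$ be the left eigenvector with $\ell_ku_k=1$, regarded as a linear functional of $v$. Since $c_k$ and $r_k$ are simple eigenvalues, $r_k$ and $\ell_k$ extend holomorphically in $p$ near $p^*$, and $\ell_k\Lambda=r_k\ell_k$.

Take any $k$ with $r_k(p^*)\le r_{K-1}(p^*)$. By (21), the limit

$$\xi_k=\lim_{t\to\infty}e^{r_k(p_\infty)t}\,\ell_k(p_\infty)v_t=\ell_k(p_\infty)v_0+O(\|v_0\|^2)$$

exists uniformly on a small polydisc. It is holomorphic and not identically zero, so its real zero set is null.

For real solutions, the other spectral components of $(y_k,\delta)$ are $o(e^{-r_kt})$, because both the other eigenvalues of $\Lambda_k$ and the forcing rate $2r$ exceed $r_k$. Thus, for almost every nearby initial point,

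$$e^{r_kt}(y_k,\delta)\to\xi_ku_k,\qquad \xi_k\ne0 . \tag{22}$$

For $k\le m$, we have $r_k=\theta_k<\min(r_K,2r)$. Equation (21) for the $K$th block then gives $e^{r_kt}y_K\to0$. Together with (22), this is the first hypothesis of Lemma A.4.

If $m<K-1$, then $r_k=\rho=r_{K-1}$ for every $k>m$, including $k=K$. In this case (22) gives (9), with the common value $\xi=\lim e^{\rho t}\delta_t$. This is the second hypothesis, and Lemma A.4 applies.

It remains to pass from neighbourhoods to all initial points. In each of Steps 3 and 4, countably many neighbourhoods cover the relevant stationary points. A trajectory converging to such a point lies in one of them at some integer time. Flow maps are local diffeomorphisms, so the exceptional initial points form a countable union of null sets. ∎

### B.5 Proof of Corollary 4.4

By Fubini's theorem, for almost every $\Phi_0$ the exceptional set of Theorem 4.3 has probability zero for every $M$. By the law of large numbers, $D\to I-\beta\Phi_0^\top\Phi_0$ in probability. The spectrum of this limit lies in $(1/2,1]$, so case 2 applies with probability tending to one.

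On this event,

$$M=a_\infty^\top Da_\infty+\beta\|V\|^2\|a_\infty\|^4 ,$$

so $\kappa$ and $\rho$ tend to infinity in probability. For $k<K$ we have $\theta_k<c_k\le\lambda_{\max}(D)$. Hence $m=K-1$ with probability tending to one, and (6) gives $\eta_k\to\gamma_*$ for $k<K$. By Lemma A.1,

$$\mathcal S_{K-1}=\Psi\prod_{k<K}(I-\eta_kP)^{-1}\langle R,\dots,P^{K-1}R\rangle .$$

This converges to $\Psi(I-\gamma_*P)^{-(K-1)}\langle R,\dots,P^{K-1}R\rangle$, which is the stated subspace by partial fractions. ∎

### B.6 Proof of Proposition 4.5

Put $V=\Psi R$, $a=C^{-1}WO\in\mathbb R^{K\times h}$ and $Y=\Phi-Va^\top$. The calculation in Section B.1, with $O$ in place of $\mathbf 1$, gives the conservation of $D$, the identities (3), and

$$\dot a=\beta\big(C^{-1}\Phi^\top R\,(I-a^\top Ca)+Y^\top L^\top\Phi a\big).$$

We follow Section B.2 with absolute error bounds, that is, with the factor $\delta$ removed from every estimate. Since $a^\top Ca\preceq I$, Step 1 gives $\Phi,a=O(1)$ and $C=C_0+O(\beta)$. Hence $\dot a=O(\beta)$, and Lemma A.2 gives $Y=O(\beta)$ after the transient.

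The expression for $\dot a$ is $\beta$ times a polynomial in $(\Phi,a,C,C^{-1})$. The induction of Step 2, with Lemma A.2 in place of (10), therefore gives $Y_j=O(\beta^j)$. Step 3 gives

$$b_j=(-\beta)^j\big(C_0^{-j}\partial_f^ja+O(\beta)\big),\qquad f(a)=C_0^{-1}a\,q\,(I-a^\top C_0a).$$

By Grönwall's inequality, $a_{\tau/\beta}$ converges to the trajectory $\bar a(\tau)$ of $f$ on compact subintervals of its interval of existence. This trajectory inherits the bound on $a$, so it exists for all $\tau\ge0$.

Let $H=\det[a,C_0^{-1}\partial_fa,\dots,C_0^{-(J-1)}\partial_f^{J-1}a]$. As a polynomial in $a$, its homogeneous part of degree $K$ is

$$\det\big[a,\ C_0^{-2}aq,\ \dots,\ C_0^{-2(J-1)}aq^{J-1}\big]=(\det q)^{J(J-1)/2}\det\big[a,\ C_0^{-2}a,\ \dots,\ C_0^{-2(J-1)}a\big].$$

Take $C_0$ diagonal with distinct positive entries, and let the columns of $a$ be indicators of disjoint sets of size $J$. The last determinant is then, up to sign, a product of non-zero Vandermonde determinants. So $H$ is a non-zero rational function of $(a,C_0)$.

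Because $M\ge K+h$, the map $W_0\mapsto(a_0,C_0)$ is a submersion almost everywhere. Thus $H(a_0,C_0)\ne0$ for almost every $W_0$, and the analytic function $\tau\mapsto H(\bar a(\tau),C_0)$ has a discrete zero set. Away from that set, Step 5 applies with $S=\mathrm{diag}(I_h,\beta I_h,\dots,\beta^{J-1}I_h)$. ∎

### B.7 Proof of Proposition 5.1

The symmetric matrix

$$A=\Psi(I-\eta P)=\frac\eta\gamma I+\Big(1-\frac\eta\gamma\Big)\Psi$$

satisfies $AV_\eta=V$. Its spectrum lies in $\big[\frac{1-\eta}{1-\gamma},\frac{1+\eta}{1+\gamma}\big]$, an interval whose endpoints have ratio $\chi$.

Let $p$ be a polynomial of degree at most $K$ with $p(0)=1$. Then $V_\eta-p(A)V_\eta$ is a combination of $V,AV,\dots,A^{K-1}V$, and so lies in $\mathcal K_K$. It follows that $\mathrm{dist}(V_\eta,\mathcal K_K)\le\|p(A)\|\,\|V_\eta\|$. The case $\eta=\gamma$ is trivial. Otherwise, the Chebyshev polynomial of degree $K$ on this interval, normalised at zero, has supremum at most $2\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^K$. ∎
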